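\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CalB}{\mathcal{B}}

\begin{document}

\title{Signed dilations and the ReLU Riesz basis\\ of Sobolev and Barron classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schneider, Ullrich, and Vyb\'\i ral recently studied a piecewise linear analogue of the
trigonometric system whose members are realized exactly by small ReLU networks. For $0\le s<1$
they proved that it is a Riesz basis of the Sobolev space $W^s([0,1]^d)$ and, in the
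$\ell_1$ sense, of the Barron class $\BB^s([0,1]^d)$, with constants independent of $d$.
We give one short proof of both statements, based on the dilations $f(x)\mapsto f(nx)$ with
$n=1,-3,5,-7,\dots$. A single average of these dilations turns the whole trigonometric system
into the piecewise linear one, M\"obius inversion gives its inverse, and the triangle inequality
bounds both operators. We also show that the resulting constants are optimal, and we confirm the
conjecture that the Sobolev result fails for $1\le s<3/2$.

\medskip
{\em MSC2020 Math Subject Classifications:} 42C15, 46E35, 11A25, 68T07.
\end{abstract}

\section{Introduction}

Daubechies, DeVore, Foucart, Hanin, and Petrova \cite{DD+22} proposed to replace $\cos(2\pi t)$
and $\sin(2\pi t)$ in Fourier series by two triangle waves. These are the $1$-periodic functions
determined by
\[
\CalC(t):=1-4|t|\quad\text{for } |t|\le\tfrac12
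\qquad\text{and}\qquad
\CalS(t):=\CalC\bigl(t-\tfrac14\bigr).
\]
On $[0,1]$, the dilates $\CalC(kt)$ and $\CalS(kt)$, $k\in\N$, are computed exactly by artificial
neural networks (ANNs) with ReLU activation, bounded width, and depth logarithmic in $k$.
Together with the constant function they form a Riesz basis of $L_2([0,1])$, that is, the image
of an orthonormal basis under a bounded operator with bounded inverse.

Schneider and Vyb\'\i ral \cite{SV} passed to $d$ variables by putting
$\CalC_k(x):=\CalC(k\cdot x)$ and $\CalS_k(x):=\CalS(k\cdot x)$. Write $k\succ0$ if
$k\in\Z^d\setminus\{0\}$ and its first non-zero coordinate is positive. They showed that
\[
\cR_d:=\{1\}\cup\{\CalC_k,\CalS_k\colon k\succ0\}
\]
is a Riesz basis of $L_2([0,1]^d)$ with constants independent of $d$. The main result of
Schneider, Ullrich, and Vyb\'\i ral \cite[Theorems~1--3]{SUV} extends this to Sobolev and Barron
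classes of smoothness $0\le s<1$. Their bounds for approximation by deep ANNs are derived from
it.\footnote{Statement numbers and comparisons refer to the arXiv version of \cite{SUV} from April 2025.}

\medskip

The aim of this note is to give a simpler proof of that result. We construct one operator $T$
that maps the trigonometric system onto $\cR_d$, and we write down its inverse. This treats
cosines and sines, both embeddings, both scales of spaces, and all dimensions at once.
The $L_2$ theorems of \cite{DD+22,SV} are not needed; they are the case $s=0$.
Beyond basic facts on Fourier series, we use only the identity
\begin{equation}\label{eq:mu}
\sum_{j\in\N,\; j\mid r}\mu(j)=\begin{cases}1,& r=1,\\ 0,& r=2,3,\dots,\end{cases}
\end{equation}
see \cite[Theorem~263]{HW}. Here $\mu$ is the M\"obius function: $\mu(j)=(-1)^\nu$ if $j$ is a
product of $\nu\ge0$ distinct primes, and $\mu(j)=0$ otherwise.

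\medskip

The general method has a long history. Series of dilates were inverted in this way by
Chebyshev \cite{Cheb}, and Riesz bases of dilates in $L_2(0,1)$ were characterized by Hedenmalm,
Lindqvist, and Seip \cite{HLS}. Sums of dilation operators were applied to $\cR_d$ in the
Lebesgue spaces $L_q$ by Kulbatov, Lang, Schneider, and Vyb\'\i ral \cite{KLSV}.
The closest work is that of Billner and Schneider \cite{BS}, who invert such sums on $L_q$ by
means of $\mu$ and use different coefficient sequences for the cosine and sine parts of $\cR_d$.
We add two observations. If dilations by negative integers are allowed, the two parts have the
same coefficients, and one operator suffices. Moreover, dilation by $n$ has norm $|n|^s$ on
Sobolev and Barron classes alike, so the triangle inequality covers the entire range $s<1$.

\medskip

Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:sharp} is a
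supplement, which shows that neither the constants nor the range of $s$ can be improved.
In Section~\ref{sec:disc} we compare the argument with earlier ones and comment on approximation
by ANNs.

\section{Bases of Sobolev and Barron classes}\label{sec:main}

All functions are $1$-periodic in each variable and real-valued; for complex values see
Remark~\ref{rem:conv}. We omit the domain $[0,1]^d$ from the notation. Let $s\ge0$ and
$w(k):=\max\{1,\|k\|_2\}^s$. The Sobolev space $W^s$ and the Barron class $\BB^s$ consist of those
$f=\sum_{k\in\Z^d}\hat f(k)e^{2\pi i k\cdot x}\in L_2$ for which, respectively,
\[
\|f\|_{W^s}:=\Bigl(\sum_{k\in\Z^d}w(k)^2|\hat f(k)|^2\Bigr)^{1/2}
\qquad\text{and}\qquad
\|f\|_{\BB^s}:=\sum_{k\in\Z^d}w(k)|\hat f(k)|
\]
are finite. Both are Banach spaces, continuously embedded in $L_2$. Their counterparts $\F^s$ and
$\CalB^s$ consist of the sums of those $L_2$-convergent series
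\begin{equation}\label{eq:f}
f=\alpha_0+\sum_{k\succ0}\bigl[\alpha_k\CalC_k+\beta_k\CalS_k\bigr]
\end{equation}
for which, respectively,
\[
\|f\|_{\F^s}:=\Bigl(\alpha_0^2+\sum_{k\succ0}\|k\|_2^{2s}(\alpha_k^2+\beta_k^2)\Bigr)^{1/2}
\quad\text{and}\quad
\|f\|_{\CalB^s}:=|\alpha_0|+\sum_{k\succ0}\|k\|_2^{s}(|\alpha_k|+|\beta_k|)
\]
are finite. The proof will show that $f$ determines these coefficients.

We work with the set
\[
\Lambda:=1+4\Z=\{1,-3,5,-7,9,\dots\}.
\]
It is closed under multiplication, and $n\mapsto|n|$ maps it bijectively onto the odd positive
integers. We put $\mu(n):=\mu(|n|)$ and
\[
A_s:=\frac{8}{\pi^2}\sum_{n\in\Lambda}|n|^{s-2},
\qquad
M_s:=\frac{\pi^2}{8}\sum_{n\in\Lambda}|\mu(n)|\,|n|^{s-2}.
\]
These numbers do not involve $d$ and are finite for $s<1$. The following is
\cite[Theorems~1--3]{SUV} with explicit constants.

\begin{thm}\label{thm:main}
Let $0\le s<1$ and $d\ge1$, and let $(X,Y)$ be $(W^s,\F^s)$ or $(\BB^s,\CalB^s)$. Then $X=Y$ and
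\begin{equation}\label{eq:equiv}
\frac{1}{\sqrt2\,M_s}\,\|f\|_Y\le\|f\|_X\le A_s\|f\|_Y,\qquad f\in X.
\end{equation}
The system
\begin{equation}\label{eq:system}
\{1\}\cup\bigl\{\|k\|_2^{-s}\CalC_k,\ \|k\|_2^{-s}\CalS_k\colon k\succ0\bigr\}
\end{equation}
is a Riesz basis of $W^s$. For square-summable and for summable coefficients, respectively,
\begin{align}
\frac{1}{2M_s^2}\sum_{k\succ0}(\alpha_k^2+\beta_k^2)
&\le\Bigl\|\sum_{k\succ0}\frac{\alpha_k\CalC_k+\beta_k\CalS_k}{\|k\|_2^{s}}\Bigr\|_{W^s}^2
\le\frac{A_s^2}{2}\sum_{k\succ0}(\alpha_k^2+\beta_k^2),\label{eq:RW}\\
\frac{1}{\sqrt2\,M_s}\sum_{k\succ0}(|\alpha_k|+|\beta_k|)
&\le\Bigl\|\sum_{k\succ0}\frac{\alpha_k\CalC_k+\beta_k\CalS_k}{\|k\|_2^{s}}\Bigr\|_{\BB^s}
\le A_s\sum_{k\succ0}(|\alpha_k|+|\beta_k|).\label{eq:RB}
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1.} We construct an automorphism of $X$. For $n\in\Lambda$ let $D_ng(x):=g(nx)$.
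This operator moves the Fourier coefficient at $k$ to $nk$. Since $k\mapsto nk$ is injective and
$w(nk)\le|n|^sw(k)$, we have $\|D_ng\|_X\le|n|^s\|g\|_X$. Therefore the series
\[
T:=\frac{8}{\pi^2}\sum_{n\in\Lambda}\frac{D_n}{n^2}
\qquad\text{and}\qquad
U:=\frac{\pi^2}{8}\sum_{n\in\Lambda}\frac{\mu(n)D_n}{n^2}
\]
converge absolutely in the operator norm on $X$, with $\|T\|\le A_s$ and $\|U\|\le M_s$.
We multiply them out, using $D_mD_n=D_{mn}$. The factorizations $r=mn$ within $\Lambda$
correspond one-to-one to the positive divisors $j=|n|$ of $r$, so \eqref{eq:mu} gives
\[
TU=UT=\sum_{r\in\Lambda}\frac{D_r}{r^2}\sum_{j\in\N,\; j\mid r}\mu(j)=D_1=\mathrm{Id}.
\]
Thus $T$ is a bijection of $X$, and
\begin{equation}\label{eq:T}
M_s^{-1}\|g\|_X\le\|Tg\|_X\le A_s\|g\|_X,\qquad g\in X.
\end{equation}

\emph{Step 2.} We show that $T$ maps the trigonometric system onto $\cR_d$. The function $\CalC$
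is continuous and even, has mean zero, and its cosine coefficients are
\[
4\int_0^{1/2}(1-4t)\cos(2\pi mt)\,dt=\frac{4\,(1-(-1)^m)}{\pi^2m^2},\qquad m\in\N.
\]
This gives the first of the uniformly convergent expansions
\begin{equation}\label{eq:CS}
\CalC(t)=\frac{8}{\pi^2}\sum_{n\in\Lambda}\frac{\cos(2\pi nt)}{n^2},
\qquad
\CalS(t)=\frac{8}{\pi^2}\sum_{n\in\Lambda}\frac{\sin(2\pi nt)}{n^2}.
\end{equation}
The second follows on replacing $t$ by $t-\frac14$, because $n\equiv1\pmod 4$.
Taking $t=0$ and $t=k\cdot x$, we see that $T$ sends $1$, $\cos(2\pi k\cdot x)$,
$\sin(2\pi k\cdot x)$ to $1$, $\CalC_k$, $\CalS_k$.

\medskip

\emph{Step 3.} It remains to read off the assertions. Write $g\in L_2$ as
\begin{equation}\label{eq:g}
g(x)=\alpha_0+\sum_{k\succ0}\bigl[\alpha_k\cos(2\pi k\cdot x)+\beta_k\sin(2\pi k\cdot x)\bigr].
\end{equation}
Since $\hat g(\pm k)=(\alpha_k\mp i\beta_k)/2$, we have
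\begin{equation}\label{eq:gnorm}
\|g\|_{W^s}^2=\alpha_0^2+\frac12\sum_{k\succ0}\|k\|_2^{2s}(\alpha_k^2+\beta_k^2),
\qquad
\|g\|_{\BB^s}=|\alpha_0|+\sum_{k\succ0}\|k\|_2^{s}\sqrt{\alpha_k^2+\beta_k^2}.
\end{equation}
So the coefficient sequences of the functions $g\in X$ are exactly those admitted in the
definition of $Y$, and for them \eqref{eq:g} converges unconditionally in $X$. We may then apply
$T$ term by term. By Step~2, the series \eqref{eq:f} converges unconditionally in $X$, hence in
$L_2$, to $f=Tg$. Consequently $Y=T(X)=X$. The coefficients of $f$ are unique, since they are the
Fourier coefficients of $g=Uf$.

Inserting \eqref{eq:gnorm} into \eqref{eq:T}, and using
$(|a|+|b|)/\sqrt2\le\sqrt{a^2+b^2}\le|a|+|b|$, we obtain \eqref{eq:equiv}, \eqref{eq:RW}, and
\eqref{eq:RB}. Finally, \eqref{eq:system} is the image under $T$ of an orthogonal basis of $W^s$
whose elements have norm $1$ or $1/\sqrt2$. It is therefore a Riesz basis.
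\end{proof}

\begin{rem}\label{rem:conv}
For complex-valued functions, Steps~1 and~2 are unchanged. In Step~3 the squares become squared
moduli, and the square root in \eqref{eq:gnorm} becomes
$(|\alpha_k-i\beta_k|+|\alpha_k+i\beta_k|)/2$, which lies between $(|\alpha_k|+|\beta_k|)/2$ and
$|\alpha_k|+|\beta_k|$. Hence the theorem holds with $2$ in place of $\sqrt2$ in the Barron case.
The univariate norm of \cite[Theorem~1]{SUV} omits the factor $\frac12$ in \eqref{eq:gnorm},
so it differs from ours by a factor of at most $\sqrt2$.
\end{rem}

\begin{rem}
Comparison with an integral gives $\sum_{n\in\Lambda}|n|^{s-2}\le1+\frac{1}{2(1-s)}$, and hence
$A_s,M_s\le 2/(1-s)$. In terms of the Riemann zeta function, the Euler product gives
\[
A_s=\frac{8}{\pi^2}\,(1-2^{s-2})\,\zeta(2-s),
\qquad
M_s=\frac{\pi^2}{8}\cdot\frac{\zeta(2-s)}{(1+2^{s-2})\,\zeta(4-2s)}.
\]
In particular, $A_0=1$ and $M_0=3/2$. For the $L_2$-normalized functions $\sqrt3\,\CalC_k$ and
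$\sqrt3\,\CalS_k$, inequality \eqref{eq:RW} thus recovers the Riesz bounds $2/3$ and $3/2$ of
\cite{ACFS,BS}.
\end{rem}

\section{Optimal constants and the range of smoothness}\label{sec:sharp}

We now show that the triangle inequality in Step~1 loses nothing. The same computation settles the
case $s\ge1$. Failure of Theorem~\ref{thm:main} was noted in \cite[Remarks~1 and~3]{SUV} for
Sobolev spaces with $s\ge3/2$ and for Barron classes with $s\ge1$, and it was conjectured there
for Sobolev spaces with $1\le s<3/2$. Our test functions are indexed by the divisors of an integer
with many prime factors, a device familiar from the study of GCD sums \cite{Gal}.

\begin{thm}\label{thm:sharp}
Let $d\ge1$, and let $(X,Y)$ be $(W^s,\F^s)$ or $(\BB^s,\CalB^s)$.\\
(i) If $0\le s<1$, all four constants in \eqref{eq:RW} and \eqref{eq:RB} are optimal.\\
(ii) If $s\ge1$, neither of the spaces $X$ and $Y$ contains the other, and \eqref{eq:system} is
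not a Riesz basis of $W^s$.
\end{thm}

\begin{proof}
Let $s\ge0$. We regard $T$ and $U$ as mutually inverse bounded operators on $L_2=W^0$, and we
allow $A_s$, $M_s$, and $\|\cdot\|_X$ to be infinite. Put $q=2$ if $X=W^s$ and $q=1$ if $X=\BB^s$.

\medskip

\emph{Step 1.} Fix $h(x)=a\cos(2\pi x_1)+b\sin(2\pi x_1)$ with $\|h\|_X=1$, and let
$h_m:=|m|^{-s}D_mh$ for $m\in\Lambda$. These functions have norm one and disjoint sets of
frequencies. Hence $\|\sum_m\gamma_mh_m\|_X=\|\gamma\|_{\ell_q}$ whenever the series converges in
$L_2$. Moreover, $D_nh_m=|n|^sh_{nm}$.

For $N\ge3$, let $Q_N$ be the set of $m\in\Lambda$ that divide $\prod_p p^N$, where $p$ runs
through the odd primes up to $N$. For $n\in\Lambda$, let $\rho_N(n)$ be the proportion of elements
of $Q_N$ that are divisible by $n$. If $|n|=\prod_p p^{e_p}$ and $N\ge|n|$, then
\[
\rho_N(n)=\prod_{p\mid n}\Bigl(1-\frac{e_p}{N+1}\Bigr),
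\]
which tends to $1$ as $N\to\infty$. Let $\lambda(m):=(-1)^\nu$ if $|m|$ has $\nu$ prime factors,
counted with multiplicity, and define
\[
g_N:=\sum_{m\in Q_N}h_m,\qquad f_N:=\sum_{m\in Q_N}\lambda(m)h_m.
\]
Both functions have norm $(\#Q_N)^{1/q}$.

Let $r\in Q_N$. Every divisor of $r$ in $\Lambda$ lies in $Q_N$, and
$\mu(n)\lambda(r/n)=|\mu(n)|\lambda(r)$ for $n\mid r$. So the coefficients of $h_r$ in $Tg_N$ and
in $Uf_N$ are, respectively,
\[
\frac{8}{\pi^2}\sum_{n\in\Lambda,\; n\mid r}|n|^{s-2}
\qquad\text{and}\qquad
\lambda(r)\,\frac{\pi^2}{8}\sum_{n\in\Lambda,\; n\mid r}|\mu(n)|\,|n|^{s-2}.
\]
We discard the coefficients with $r\notin Q_N$ and bound the $q$-th power mean of the remaining
moduli from below by their arithmetic mean. This yields
\begin{equation}\label{eq:lower}
\frac{\|Tg_N\|_X}{\|g_N\|_X}\ge\frac{8}{\pi^2}\sum_{n\in\Lambda}\rho_N(n)|n|^{s-2},
\qquad
\frac{\|Uf_N\|_X}{\|f_N\|_X}\ge\frac{\pi^2}{8}\sum_{n\in\Lambda}\rho_N(n)|\mu(n)|\,|n|^{s-2}.
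\end{equation}
By Fatou's lemma and $\rho_N\le1$, the right-hand sides tend to $A_s$ and $M_s$.

\medskip

\emph{Step 2.} Let $s<1$. The functions $g=g_N$ and $g=Uf_N$ have mean zero, and by
\eqref{eq:lower} they attain the upper and the lower bound in \eqref{eq:T} in the limit.
In view of \eqref{eq:gnorm}, this proves (i) for \eqref{eq:RW}. For the upper bound in
\eqref{eq:RB} we take $b=0$, so that all $\beta_k$ of $g_N$ vanish. For the lower bound we take
$a=b$, so that the Fourier coefficients of $Uf_N$ satisfy $|\alpha_k|=|\beta_k|$. In each case the
relevant comparison of $\sqrt{\alpha_k^2+\beta_k^2}$ with $|\alpha_k|+|\beta_k|$ is an equality,
and (i) follows.

\medskip

\emph{Step 3.} Let $s\ge1$. Then $A_s=M_s=\infty$, since the reciprocals of the primes have a
divergent sum. Applying $T$ to \eqref{eq:g} in $L_2$ shows that we still have $Y=T(X)$.
If $Y\subset X$, then $T$ maps $X$ into itself. Its graph is closed, because $T$ is continuous on
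$L_2$ and $X\hookrightarrow L_2$. So $T$ is bounded on $X$, which contradicts \eqref{eq:lower}.
If $X\subset Y$, the same argument applies to $U$. Finally, $Tg_N$ is a finite linear combination
of elements of \eqref{eq:system}, and for $X=W^s$ its coefficient sequence has $\ell_2$-norm
$\sqrt2\,\|g_N\|_{W^s}$. By \eqref{eq:lower}, there is no upper Riesz bound.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Earlier proofs}

The proof in \cite{SUV} builds on the $L_2$ theory. It quotes the expansions of the cosine and the
sine in triangle waves \cite[Lemma~2.5]{SV}, inserts them into a Fourier series, and writes the
squared $\F^s$-norm as the quadratic form of an infinite matrix. This matrix is bounded through its
row sums and interpolation between $\ell_1$ and $\ell_\infty$. The reverse embedding requires a
second matrix, and the Barron classes are treated by a separate argument with extreme points.
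The series defining $M_s$ already occurs in those estimates. Here the inequality
$\|D_n\|\le|n|^s$ replaces all of them, and the identity $TU=UT=\mathrm{Id}$ supplies the existence
and uniqueness of the expansions.

In \cite[Lemma~2.5]{KLSV} a sum of dilations is inverted by a Neumann series. In our setting this
requires $\sum_{n\in\Lambda\setminus\{1\}}|n|^{s-2}<1$, which fails for $s$ close to $1$.
The inversion in our Step~1 is that of \cite[Theorems~2.5, 2.6 and~2.10]{BS}, with $\Lambda$ in
place of $\N$. With positive dilations only, the coefficients of $\CalS$ alternate in sign while
those of $\CalC$ do not, and \cite{BS} develops a theory of mixed systems to join the two parts.
Formula \eqref{eq:CS} makes this unnecessary. The same signs are used in
\cite[Theorem~2.2]{KLSV} to show that the cosine and sine Gram matrices are similar.

In the Sobolev case there is also a route through Dirichlet series. The Riesz basis property, its
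optimal bounds, and its failure for $1\le s<3/2$ can be obtained by applying the criterion of
Antezana, Carando, Fern\'andez Vidal, and Scotti \cite[Theorem~2.3]{ACFS}, which extends
\cite{HLS}, to fractional derivatives of $\CalC$ and $\CalS$. See also \cite{LS} for the
underlying GCD matrices. That criterion rests on Hardy spaces of the infinite polydisk and does
not apply to the Barron norm.

\begin{rem}
Some arithmetic input such as \eqref{eq:mu} is to be expected in any proof, because
Theorem~\ref{thm:main} implies that $\zeta(z)\ne0$ for $1<\operatorname{Re}z\le2$. Indeed, let
$d=1$ and $s=2-\operatorname{Re}z$. The functional
$\varphi(f):=\sum_{k\ne0}|k|^{2-z}\hat f(k)$ is bounded and non-zero on $\BB^s$. It vanishes on $1$
and on every $\CalS_k$, and $\varphi(\CalC_k)=8\pi^{-2}k^{2-z}(1-2^{-z})\zeta(z)$.
Since the span of $\cR_1$ is dense in $\BB^s$, we must have $\zeta(z)\ne0$.
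\end{rem}

\subsection{Approximation by ANNs}

The networks in \cite[Section~3]{SUV} realize finite parts of the series \eqref{eq:f}. We do not
repeat their construction, but the operator $T$ gives the truncation error directly. Let
$0\le s<1$ and $R\ge1$, and let $f_R$ and $g_R$ be the parts of \eqref{eq:f} and \eqref{eq:g} with
$\|k\|_2\le R$, including the constant term. Then $f-f_R=T(g-g_R)$ with $g=Uf$. Since $A_0=1$,
the operator $T$ is an average of dilations and does not increase any $L_p$-norm.
Estimating the Fourier tail $g-g_R$ and using $\|U\|\le M_s\le2/(1-s)$, we obtain
\[
\|f-f_R\|_{L_2}\le\frac{2}{1-s}\,R^{-s}\,\|f\|_{W^s}
\qquad\text{and}\qquad
\|f-f_R\|_{L_\infty}\le\frac{2}{1-s}\,R^{-s}\,\|f\|_{\BB^s}
\]
in every dimension.

\end{document}
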